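# Universe-Free Dependent Type Theory Is Conservative over Expressive Total Languages with Mal'cev Ground Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of reasoning about total functional programs: calculation with the uniqueness laws of folds and unfolds, and proof by induction and coinduction in dependent type theory. We treat simply typed languages with tuple, sum and function types, together with one of

- the natural numbers;
- the $\mu\nu$-polynomial types of the source language of Combinatory Homomorphic Automatic Differentiation (CHAD);
- all strictly positive inductive and coinductive types.

We assume that the equational theory is consistent and that each ground type has a constant and a Mal'cev operation, such as $x-y+z$ on the reals. We prove that the language then embeds fully and faithfully in extensional Martin-Löf type theory with quotients and the matching inductive types, but without universes. At simple types, dependent types therefore give no new programs and no new equations. The proof adapts CHAD's formula for function types, with certificates of equations in place of derivatives. In particular, the free cartesian closed category with a natural numbers object is a full subcategory of the free $\Pi$-pretopos with a natural numbers object.

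## 1. Introduction

A total functional language can be presented as a freely generated category. Its inductive types are initial algebras, its coinductive types are terminal coalgebras, and its program equivalence $\beta\eta$ consists of the consequences of these universal properties. This is the basis of the algebra of programming (Bird and de Moor 1997). It is also how Lucatelli Nunes and Vákár (2023) define CHAD for expressive total languages. Differentiation is a structure-preserving functor out of the free category, so it respects $\beta\eta$.

In practice, programs are verified differently. One chooses an invariant, possibly with nested quantifiers over functions, and proves it by induction. Initiality yields induction if the invariant is itself a type. A simply typed language has no such types, and this raises two questions.

- Is every equation proved by induction and coinduction a consequence of $\beta\eta$?
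- Is every dependently typed program with a simply typed interface provably equal to a simply typed program?

The questions matter for any program transformation that is defined by a universal property. For CHAD they cannot be avoided by interpreting dependent types in the usual way, since its semantic categories are not locally cartesian closed (Remark 8.3). The standard conservativity arguments do not apply either. The Yoneda embedding does not preserve inductive types, and the Dialectica interpretation does not validate function extensionality (Howard 1973).

We answer both questions positively for consistent languages whose ground types are pointed and carry Mal'cev operations. These assumptions hold automatically when there are no ground types and no axioms. To our knowledge, the first answer is new even for Gödel's $T$ with free variables of arbitrary type.

The contributions of this paper are:

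- a construction, by equational reasoning alone, of Mal'cev operations on all strictly positive types from such operations on the ground types (§4);
- a category of formal equations with weak dependent products (§5);
- a structure-preserving full embedding of every Mal'cev model (Definition 3.1) in a model of extensional type theory (§6);
- the conservativity theorem, by sconing (§7);
- applications to arithmetic in all finite types and to CHAD (§8).

Two restrictions apply throughout. We exclude universes, which define new numerical functions. We also do not treat ground types without a Mal'cev operation. The CHAD source language imposes no laws on its primitives, so our theorem applies to it after two laws for subtraction have been added.

We first give an overview of the argument in §2.

## 2. Key ideas

### 2.1 When does uniqueness prove an induction?

Let $s:FX\to X$ be an algebra and let $a,a':X\to V$. Suppose we want to show that the result of $\mathrm{fold}\,s$ satisfies the invariant $a\,x=a'x$. If one algebra $H:FV\to V$ makes both $a$ and $a'$ homomorphisms, then uniqueness gives
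$$a\circ\mathrm{fold}\,s=\mathrm{fold}\,H=a'\circ\mathrm{fold}\,s .$$

This suggests a restricted notion of consequence. We say that $a=a'$ entails $b=b'$ if a single program $H$, which may depend on the context, sends $a$ to $b$ and $a'$ to $b'$. We call $H$ a *certificate*.

**Insight 1.** Uniqueness of folds proves an induction whose step has a certificate.

### 2.2 Combining several uses of a hypothesis

A certificate describes one substitution, whereas a proof may chain several. Suppose that $H_1$ certifies $b=b'$ and $H_2$ certifies $b'=b''$. If we can subtract, then $H_1-b'+H_2$ certifies $b=b''$. All that is needed is an operation $m$ with $m(x,y,y)=x$ and $m(y,y,z)=z$.

Lists and trees have no evident subtraction. They do have a three-way merge, which applies to $x$ the changes that lead from $y$ to $z$.

**Theorem A (Mal'cev operations, Theorem 4.3).** *In each of our languages, if every ground type has a point and a Mal'cev operation, then every closed type has a Mal'cev operation and is either initial or pointed.*

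### 2.3 Implications and the exponentials of CHAD

General invariants contain implications and universal quantifiers. Certificates are programs, so we can treat them as data. We read
$$\forall y:Y.\ \big(b=_W b'\ \Rightarrow\ \exists z:Z.\ c=_U c'\big)$$
as the existence of an element of $Y\to Z\times(W\to U)$ that satisfies two equations in $Y\to U$.

This has the shape of forward-mode CHAD at function types. There a function returns a result together with a map on tangents, and its own tangents are functions into the tangents of the result. Here it returns a witness together with a certificate.

**Insight 2.** When functions carry certificates, statements of the form "there is an element satisfying an equation" are closed under implication and quantification. Extensionality comes for free, since a universally quantified equation is an equation between functions.

**Theorem B (Embedding, Theorem 6.5).** *Let $\mathcal C$ be a model of one of our languages in which the two booleans differ, every object has a Mal'cev operation, and every object is initial or pointed. Then $\mathcal C$ has a full, faithful, structure-preserving embedding in a model of the matching dependent type theory.*

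### 2.4 From equations to programs

Theorem B shows that dependent types prove no new equations. It also extracts a simply typed program from each dependently typed one. A logical relation shows that the two programs are provably equal.

**Theorem C (Conservativity, Corollary 7.3).** *Each of our languages, if consistent and with pointed Mal'cev ground types, embeds fully and faithfully in the matching universe-free extensional type theory.*

## 3. Background: simple and dependent models

### 3.1 Simple models

Types are generated by
$$\tau::=\mathsf b\mid\alpha\mid 0\mid 1\mid\tau\times\tau\mid\tau+\tau\mid\sigma\to\tau\mid\mu\alpha.\tau\mid\nu\alpha.\tau ,$$
where $\mathsf b$ is a ground type and $\sigma$ is closed. We consider three levels.

- At *level 2* there is no further restriction. These are the strictly positive types.
- At *level 1* both sides of a function type are closed. These are the types of Lucatelli Nunes and Vákár (2023).
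- At *level 0*, in addition, the only fixed point is $N=\mu\alpha.1+\alpha$.

A *simple model of level $i$* is a bicartesian closed category $\mathcal C$ with the initial algebras and terminal coalgebras needed to interpret these types, for all choices of objects for the ground types and variables. We call the resulting functors $\mathcal C^n\to\mathcal C$ *admissible*. Morphisms of simple models preserve this structure up to canonical isomorphism.

We use $\lambda$-notation in $\mathcal C$ and write $\mathsf{tt},\mathsf{ff}:1\to 2=1+1$. Initial objects in $\mathcal C$ are strict, and products distribute over sums. The object $N\to X$ is a terminal coalgebra of $X\times-$. Hence a model of level at least 1 has an initial algebra $O$ of $1+(N\to-)$, the type of well-founded countably branching trees.

A *presentation* $\Sigma$ consists of ground types, typed constants and equations. We write $\mathbf{Syn}_i(\Sigma)$ for the free simple model of level $i$ on $\Sigma$. Its morphisms are programs modulo the equations of $\Sigma$ and $\beta\eta$, where $\beta\eta$ includes the rules
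$$h\circ\mathrm{in}=s\circ Fh\ \Longrightarrow\ h=\mathrm{fold}\,s,\qquad \mathrm{out}\circ h=Fh\circ c\ \Longrightarrow\ h=\mathrm{unfold}\,c .$$

**Definition 3.1.** An object $X$ is *pointed* if there is a morphism $1\to X$. A *Mal'cev operation* on $X$ is a morphism $m:X^3\to X$ with $m(x,y,y)=x$ and $m(y,y,z)=z$. A *Mal'cev model* is a simple model in which $\mathsf{tt}\ne\mathsf{ff}$, every object has a Mal'cev operation, and every object is initial or pointed.

Morphisms need not preserve the points or the operations.

### 3.2 Dependent models

A *$\Pi$-pretopos* is an exact, extensive, locally cartesian closed category. We call its regular epimorphisms *covers*, and we use its internal first-order logic. A *dependent model* is a $\Pi$-pretopos with

- a natural numbers object $N$, at level 0;
- $N$ and an initial algebra $O$ of $1+(-)^N$, at level 1;
- all W-types, at level 2.

W-types are the initial algebras of the polynomial functors $X\mapsto\sum_{a:A}X^{B(a)}$. Polynomial functors preserve equalizers. Morphisms of dependent models preserve all the listed structure.

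Each small simple model $\mathcal C$ freely generates a dependent model of the same level,
$$J:\mathcal C\to\mathbf{ML}(\mathcal C).$$
For every dependent model $\mathcal D$, composition with $J$ is an equivalence from the groupoid of morphisms of dependent models $\mathbf{ML}(\mathcal C)\to\mathcal D$ to the groupoid of morphisms of simple models $\mathcal C\to\mathcal D$. This makes sense by Proposition 3.2 below.

Syntactically, $\mathbf{ML}(\mathbf{Syn}_i(\Sigma))$ is extensional Martin-Löf type theory over $\Sigma$. It has dependent sums and products, equality types, disjoint finite sums, effective quotients and the listed inductive types, and it has no universes (see Moerdijk and Palmgren 2000; Maietti 2005). We use only its universal property.

### 3.3 Results that we use

**(F1) Exact completion** (Carboni 1995; Carboni and Rosolini 2000). A category $\mathcal A$ with finite limits embeds fully in an exact category $\mathcal A_{\mathrm{ex}}$, preserving finite limits. The objects of $\mathcal A$ are projective with respect to covers, and every object is covered by one of them. Finite-limit-preserving functors from $\mathcal A$ to exact categories extend to exact functors on $\mathcal A_{\mathrm{ex}}$. If $\mathcal A$ is extensive, so is $\mathcal A_{\mathrm{ex}}$, and the embedding preserves finite sums. If $\mathcal A$ has weak dependent products, then $\mathcal A_{\mathrm{ex}}$ is locally cartesian closed.

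Here a *weak dependent product* of $R\to Q$ along $Q\to P$ is an object $\Pi\to P$ with a map $\varepsilon:\Pi\times_PQ\to R$ over $Q$, such that for each $S\to P$ every map $S\times_PQ\to R$ over $Q$ is induced by some map $S\to\Pi$ over $P$.

**(F2) Trees.** In a $\Pi$-pretopos with $N$, every polynomial functor has a terminal coalgebra (van den Berg and De Marchi 2007). An algebra of a polynomial functor is initial if its structure map is invertible and it has no proper subalgebra (van den Berg 2005).

**(F3) Sconing** (Moerdijk and Palmgren 2000). Let $K:\mathcal B\to\mathcal M$ be a finite-limit-preserving functor between $\Pi$-pretoposes. The comma category $\mathcal M\downarrow K$ is a $\Pi$-pretopos, and its projection to $\mathcal B$ preserves this structure. The same holds with W-types added. We call $P$ the *top* and $B$ the *base* of an object $P\to KB$. Finite limits and sums are computed componentwise. The top of the exponential $(P_1\to KB_1)\Rightarrow(P_2\to KB_2)$ is the pullback of
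$$P_2^{P_1}\longrightarrow (KB_2)^{P_1}\longleftarrow K(B_2^{B_1}).$$

**(F4) Containers** (Abbott, Altenkirch and Ghani 2005). In an extensive locally cartesian closed category with W-types, the functors $\sum_{s:S}\prod_jX_j^{P_j(s)}$ are closed under sums, products, constant exponents, and parameterized initial algebras and terminal coalgebras. The shapes of a fixed point are trees of shapes, and its positions are finite paths. The terminal coalgebra of a polynomial functor $\Phi$ is an equalizer of two endomorphisms of $(\mu(1+\Phi))^N$: it consists of the sequences of approximations in which each term is the truncation of the next.

**Proposition 3.2.** *A dependent model of level $i$ is a simple model of level $i$, and its admissible endofunctors are polynomial. For $i\geq1$ their terminal coalgebras are equalizers as in (F4). Morphisms of dependent models are morphisms of simple models.*

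*Proof.* Level 0 is immediate and level 2 is (F4).

At level 1, every position set that arises is a decidable subset of $N$. Indeed, this property is preserved by sums, products and the formation of finite paths. The constructions of (F4) then need only W-types whose arities $B(a)$ are decidable subsets of $N$.

Such a W-type is obtained from $O$. Take the pairs $(t,\ell)\in O\times(1+A)^{\mathrm{List}\,N}$ such that

- $t$ is not a leaf;
- $\ell(p)\in A$ exactly when $p$ is an inner node of $t$;
- for inner $p$, the child $p\cdot n$ is inner exactly when $n\in B(\ell(p))$.

These pairs form a fixed point of the polynomial functor. It has no proper subalgebra, by induction on $t$, so it is initial by (F2).

All these constructions use only structure that morphisms of dependent models preserve. ∎

## 4. Mal'cev operations on inductive and coinductive types

In this section $\mathcal C$ is any simple model. We cannot yet use induction inside $\mathcal C$, so we strengthen the Mal'cev laws to equations that pass through fixed points by uniqueness.

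### 4.1 Merges

Consider the functors
$$G_1(X)=X,\qquad G_\ell(Y,Z)=Y\times Z+Z,\qquad G_r(X,Y)=X\times Y+X,$$
$$G_3(X,Y,Z)=X\times Y\times Z+X+Z .$$
We call the following natural transformations *links*:

- the injections of the four unary summands of $G_\ell$, $G_r$ and $G_3$;
- $d_\ell:G_\ell(Y,Z)\to G_3(Y,Y,Z)$, which sends $(y,z)$ to $(y,y,z)$ and the summand $Z$ to the last summand;
- $p_\ell=[\pi_2,\mathrm{id}]:G_\ell(Y,Z)\to Z$;
- their mirror images $d_r:G_r(X,Y)\to G_3(X,Y,Y)$ and $p_r:G_r(X,Y)\to X$.

We apply these functors and links coordinatewise to objects of $\mathcal C^n$.

**Definition 4.1.** A *merge* for $F:\mathcal C^n\to\mathcal C$ consists of natural transformations
$$\delta^G:G(FX_1,\dots,FX_k)\to F(G(X_1,\dots,X_k)),$$
one for each of the four functors $G$, such that $\delta^{G_1}=\mathrm{id}$ and $F\theta\circ\delta^G=\delta^{G'}\circ\theta$ for every link $\theta$ from $G$ to $G'$.

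Call an admissible functor *pure* if it is built from variables, $0$, $1$, $\times$, $+$, the fixed points of the given level and, at level 2, functors $B\to-$.

**Lemma 4.2.** *Every pure functor has a merge.*

*Proof.* Merges compose, so it suffices to treat the basic functors and the fixed points.

*Basic functors.* Projections, $0$ and $1$ are immediate. For products, take $\langle G\pi_1,G\pi_2\rangle$. For $B\to-$, take $g\mapsto\lambda b.\,G(\mathrm{ev}_b)(g)$.

For sums, $\delta^G$ is forced on the unary summands. On the product summand, keep the whole tuple if its entries all have the same tag. Otherwise keep one entry, in the corresponding unary summand:

- $G_\ell$ keeps $z$;
- $G_r$ keeps $x$;
- $G_3$ keeps $z$ if $x$ and $y$ have the same tag, and keeps $x$ otherwise.

The link equations follow by case distinction on the tags.

*Fixed points.* Suppose that $F:\mathcal C^{n+1}\to\mathcal C$ has a merge $\delta$. Let $D(X)$ be $\mu\alpha.F(X,\alpha)$ or $\nu\alpha.F(X,\alpha)$, with $\mathrm{out}=\mathrm{in}^{-1}$ in the first case. Put
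$$c^G=\delta^G\circ G(\mathrm{out}):\ G(D\vec X)\to F(G\vec X,\,G(D\vec X)).$$
We claim that for every morphism $\theta:G\vec X\to Y$ of $\mathcal C^n$ there is a unique $h:G(D\vec X)\to DY$ with
$$\mathrm{out}\circ h=F(\theta,h)\circ c^G. \tag{1}$$

For $\nu$, this is terminality. For $\mu$, consider $G=G_3$ and write $h=[h_0,h_1,h_2]$. Since the injections are links, (1) on the unary summands says that $h_1$ and $h_2$ are $D(\theta\circ\iota)$ for the respective injections $\iota$. Curry $h_0$ to
$$\hat h:DX_2\to(DX_1\times DX_3\to DY).$$
Then $h=[\mathrm{ev},h_1,h_2]\circ G_3(\mathrm{id},\hat h,\mathrm{id})$. By naturality of $\delta$, equation (1) on the product summand is equivalent to
$$\hat h(\mathrm{in}\,v)=\lambda(x,z).\ \mathrm{in}\Big(F(\theta,[\mathrm{ev},h_1,h_2])\,\delta^{G_3}\big(\mathrm{out}\,x,\ F(\mathrm{id},\hat h)v,\ \mathrm{out}\,z\big)\Big).$$
This is a fold equation for $\hat h$, so it has exactly one solution. The cases $G_\ell$ and $G_r$ are the same with one outer argument omitted, and $G_1$ is initiality. This proves the claim.

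Let $\delta_D^G$ solve (1) for $\theta=\mathrm{id}$. For a link $\theta$ we have $c^{G'}\circ\theta=F(\theta,\theta)\circ c^G$. Hence $D\theta\circ\delta_D^G$ and $\delta_D^{G'}\circ\theta$ both solve (1), and so they are equal. The same argument with $\theta=G(\vec f)$ proves naturality. Finally, $\delta_D^{G_1}=\mathrm{id}$ by uniqueness. ∎

### 4.2 Syntactic categories are Mal'cev models

**Theorem 4.3.** *Suppose that every ground type is pointed and has a Mal'cev operation in $\mathbf{Syn}_i(\Sigma)$. Then every closed type has a Mal'cev operation and is initial or pointed. If also $\mathsf{tt}\neq\mathsf{ff}$, then $\mathbf{Syn}_i(\Sigma)$ is a Mal'cev model.*

*Proof.* Let $F$ be pure and let the coordinates of $X$ have Mal'cev operations $m$. Put $\bar m=[m,\mathrm{id},\mathrm{id}]:G_3(X,X,X)\to X$ and
$$m_F(u,v,w)=F\bar m\,(\delta^{G_3}(u,v,w)).$$
Since $\bar m\circ d_\ell=p_\ell$, the link equations give
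$$m_F(v,v,w)=F(\bar m\circ d_\ell)\,(\delta^{G_\ell}(v,w))=Fp_\ell\,(\delta^{G_\ell}(v,w))=w .$$
Symmetrically, $m_F(u,v,v)=u$.

A function type inherits a Mal'cev operation pointwise from its codomain. Every other closed type is ground, or is a pure functor applied to smaller closed types. Induction on types gives the first claim.

Being initial or pointed is preserved by sums, products and exponentials, by strictness of $0$. Suppose that an endofunctor $F$ preserves it. If $F0$ is pointed, so is $\mu F$. If $F0$ is initial, then $0$ is an algebra, so $\mu F$ is initial. If $F1$ is pointed, unfolding gives a point of $\nu F$. If $F1$ is initial, so is $\nu F$, which maps to it. Induction on open types gives the second claim. ∎

## 5. The category of equations

In §§5–7, $\mathcal C$ is a Mal'cev model of level $i$.

### 5.1 Entailment

An *equation* over a pointed object $X$ is a parallel pair $a,a':X\to V$, written $a\doteq a'$. Given $b,b':X\to W$, we write $(a\doteq a')\vdash(b\doteq b')$ if there is a *certificate* $H:X\times V\to W$ with
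$$H(x,a\,x)=b\,x\qquad\text{and}\qquad H(x,a'x)=b'x\qquad\text{in }\mathcal C .$$
The conjunction of two equations is formed by pairing. We write $\top$ for the trivial equation with values in $1$.

**Lemma 5.1.**

1. *Entailment is a preorder with finite meets $\top,\wedge$, stable under substitution. Moreover, $\top\vdash b\doteq b'$ if and only if $b=b'$.*
2. *For fixed $e$, the relation $e\vdash b\doteq b'$ is an equivalence relation. It implies $e\vdash g(x,b)\doteq g(x,b')$ for every $g$.*
3. *If $e$ does not depend on $z$, then $e\vdash b\doteq b'$ over $X\times Z$ if and only if $e\vdash\lambda z.b\doteq\lambda z.b'$ over $X$.*
4. *The equation $\mathsf{tt}\doteq\mathsf{ff}$ entails every equation. An entailment over a sum holds if it holds over both summands.*
5. *For $\chi:X\to2$, if $e\wedge(\chi\doteq\mathsf{tt})\vdash d$ and $e\wedge(\chi\doteq\mathsf{ff})\vdash d$, then $e\vdash d$.*

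*Proof.* For (1), compose, pair and substitute in certificates. A certificate from $\top$ is equal to both $b$ and $b'$.

For (2), reflexivity has the certificate $b\,x$. Let $H$ certify $b\doteq b'$ and let $H'$ certify $b'\doteq b''$. Then $m(b,H,b')$ certifies $b'\doteq b$, and $m(H,b',H')$ certifies $b\doteq b''$. The last statement has the certificate $g(x,H)$.

For (3), curry or uncurry the certificate. For (4), define the certificate by cases.

For (5), let $e=(a\doteq a')$ and $d=(b\doteq b')$, with given certificates $H_1$ and $H_2$. Put
$$H(x,v)=\text{if }\chi x\text{ then }H_1(x,v,\mathsf{tt})\text{ else }H_2(x,v,\mathsf{ff}).$$
At $v=a'x$, both branches equal $b'x$. At $v=a\,x$, the $\eta$-law for $2$ lets us replace the displayed $\mathsf{tt}$ and $\mathsf{ff}$ by $\chi x$, and then both branches equal $b\,x$. ∎

We may therefore reason equationally under a hypothesis in the usual way.

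### 5.2 Finite limits and sums

The category $\mathbf{Eq}(\mathcal C)$ has objects $\{X\mid e\}$, where $X$ is pointed and $e$ is an equation over $X$. A morphism $\{X\mid e\}\to\{Y\mid d\}$ is represented by a morphism $f:X\to Y$ with $e\vdash d\circ f$. Two representatives $f,g$ are identified if $e\vdash f\doteq g$. Composition is well defined by Lemma 5.1(1,2).

Define $I:\mathcal C\to\mathbf{Eq}(\mathcal C)$ by $IX=\{X\mid\top\}$ for pointed $X$, and $IX=\{1\mid\mathsf{tt}\doteq\mathsf{ff}\}$ for initial $X$. The two cases are exclusive because $\mathsf{tt}\ne\mathsf{ff}$.

**Proposition 5.2.** *$\mathbf{Eq}(\mathcal C)$ has finite limits and is extensive. The functor $I$ is full and faithful, and it preserves finite products, finite sums and exponentials.*

*Proof.* The terminal object is $I1$, and products are $\{X\times Y\mid e\wedge d\}$. The equalizer of $f$ and $g$ is $\{X\mid e\wedge(f\doteq g)\}$.

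An object whose equation entails $\mathsf{tt}\doteq\mathsf{ff}$ is a strict initial object. This follows from Lemma 5.1(4) and the fact that all carriers are pointed.

The sum of $\{X\mid a\doteq a'\}$ and $\{Y\mid b\doteq b'\}$ is $\{X+Y\mid a+b\doteq a'+b'\}$. Indeed, injections of pointed objects are split monic in $\mathcal C$. So this equation restricts on each summand to one equivalent to the given equation, and Lemma 5.1(4) gives the universal property. The injections are monic. They are disjoint because $\mathrm{inl}\,x\doteq\mathrm{inr}\,y$ entails $\mathsf{tt}\doteq\mathsf{ff}$.

Let $h$ be a map from $\{Z\mid c\}$ to this sum, and let $\chi:Z\to2$ be its tag. The pullbacks of the injections are $\{Z\mid c\wedge\chi\doteq\mathsf{tt}\}$ and $\{Z\mid c\wedge\chi\doteq\mathsf{ff}\}$. To see this for the first, let $\rho$ retract $\mathrm{inl}$. Then $\chi\doteq\mathsf{tt}$ entails $h\doteq\mathrm{inl}\circ\rho\circ h$, by Lemma 5.1(4) and substitution. The map from the sum of the two pullbacks to $\{Z\mid c\}$ has the inverse
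$$z\mapsto\text{if }\chi z\text{ then }\mathrm{inl}\,z\text{ else }\mathrm{inr}\,z,$$
by Lemma 5.1(5). This proves extensivity.

Between pointed objects, $I$ is full and faithful by Lemma 5.1(1). There is no map from a pointed object to an initial one, before or after applying $I$, since $\mathsf{tt}\neq\mathsf{ff}$. Preservation of products and sums follows from their descriptions. Preservation of exponentials is Lemma 5.1(3) for pointed objects, and follows from strictness otherwise. ∎

Using its graph, we can present any morphism into $\{X\mid e\}$, up to isomorphism over that object, as a projection
$$\{(x,y):X\times Y\mid e(x)\wedge d(x,y)\}\to\{X\mid e\}. \tag{2}$$

### 5.3 Weak dependent products

**Theorem 5.3.** *$\mathbf{Eq}(\mathcal C)$ has weak dependent products.*

*Proof.* By (2), it suffices to consider projections $R\to Q\to P$, where
$$P=\{X\mid e\},\qquad Q=\{X\times Y\mid e\wedge b\doteq b'\},$$
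$$R=\{X\times Y\times Z\mid e\wedge b\doteq b'\wedge c\doteq c'\},$$
with $b,b':X\times Y\to W$ and $c,c':X\times Y\times Z\to U$.

Let $\Pi$ have the carrier
$$X\times\big(Y\to Z\times(W\to U)\big).$$
Write its elements as $(x,\lambda y.\langle k\,y,H\,y\rangle)$. Its equation is the conjunction of $e(x)$ and
$$\lambda y.\,H\,y\,(b(x,y))\ \doteq\ \lambda y.\,c(x,y,k\,y), \tag{3}$$
$$\lambda y.\,H\,y\,(b'(x,y))\ \doteq\ \lambda y.\,c'(x,y,k\,y). \tag{4}$$
From (3), (4) and $b\doteq b'$, Lemma 5.1 derives
$$c(x,y,k\,y)\doteq H\,y\,b\doteq H\,y\,b'\doteq c'(x,y,k\,y).$$
Thus $(x,k,H,y)\mapsto(x,y,k\,y)$ defines a map $\varepsilon:\Pi\times_PQ\to R$ over $Q$.

Now let $S=\{(x,s)\mid g\doteq g'\}$ project to $P$, and take a map $S\times_PQ\to R$ over $Q$. We may represent it as $(x,s,y)\mapsto(x,y,\varphi(x,s,y))$. The entailment
$$(g\doteq g')\wedge(b\doteq b')\ \vdash\ c(x,y,\varphi)\doteq c'(x,y,\varphi)$$
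has a certificate $L$. Suppressing the context $(x,s,y)$, this means
$$L(g,b)=c(x,y,\varphi),\qquad L(g',b')=c'(x,y,\varphi).$$

Set $k=\lambda y.\varphi$ and $H=\lambda y.\lambda w.L(g,w)$. The two sides of (3) are then equal in $\mathcal C$. Equation (4) becomes
$$\lambda y.L(g,b')\doteq\lambda y.L(g',b').$$
This follows from $g\doteq g'$ by Lemma 5.1(2), as $g$ and $g'$ do not depend on $y$. We have defined a map $S\to\Pi$ over $P$, and it induces the given map through $\varepsilon$. ∎

## 6. Inductive and coinductive types in the exact completion

Put $\mathcal E=\mathcal E(\mathcal C)=\mathbf{Eq}(\mathcal C)_{\mathrm{ex}}$. By (F1), Proposition 5.2 and Theorem 5.3, this is a $\Pi$-pretopos. We also write $I$ for the composite embedding $\mathcal C\to\mathcal E$.

The functor $I$ is full and faithful and preserves finite products and sums. It also preserves exponentials. Indeed, the comparison map $I(B\to A)\to(IA)^{IB}$ induces a bijection on maps out of each object of $\mathbf{Eq}(\mathcal C)$, and these objects cover all objects. We omit $I$ inside formulas of the internal logic.

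### 6.1 Choice

**Lemma 6.1.** *Let $X,Y,Z$ be pointed objects of $\mathcal C$ and let $d$ be an equation over $X\times Y$. For every formula $\varphi$, with arbitrary parameters, $\mathcal E$ satisfies*
$$\big(\forall y{:}Y.\ d(x,y)\Rightarrow\exists z{:}Z.\,\varphi(y,z)\big)\ \Rightarrow\ \exists k{:}Y\to Z.\ \forall y{:}Y.\ d(x,y)\Rightarrow\varphi(y,k\,y).$$

*Proof.* Suppose that the premise holds at some stage. Passing to a cover, we may take the stage to be $\{S\mid e\}$, with $x$ represented by a morphism $S\to X$. The object $\{S\times Y\mid e\wedge d(x,y)\}$ is projective. The existential quantifier is therefore witnessed by a map from this object to $IZ$. Represent that map by a morphism $S\times Y\to Z$ of $\mathcal C$, and curry it to obtain $k$. ∎

### 6.2 Initial algebras

**Lemma 6.2.** *Let $F:\mathcal C\to\mathcal C$ have an initial algebra. Let $\Phi:\mathcal E\to\mathcal E$ preserve equalizers, with $\Phi I\cong IF$. Then $I(\mu F)$ is an initial $\Phi$-algebra.*

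*Proof.* If $F0$ is initial, both initial algebras are $0$. Otherwise $F0$ is pointed, and hence so is every $FX$.

*Existence.* Let $Y$ be a $\Phi$-algebra, and choose a cover $P=\{X\mid a\doteq a'\}\to Y$, where $a,a':X\to V$. Replacing $a,a'$ by $\langle\mathrm{id},a\rangle,\langle\mathrm{id},a'\rangle$, we may assume that they have a common retraction $\rho$.

Since $\Phi$ preserves equalizers, $\Phi P\cong\{FX\mid Fa\doteq Fa'\}$. In particular $\Phi P$ is projective. Lift $\Phi P\to\Phi Y\to Y$ through the cover. This makes $P$ an algebra and the cover a homomorphism.

The structure map of $P$ is represented by some $s:FX\to X$, with a certificate $H$ for
$$(Fa\doteq Fa')\vdash(a\circ s\doteq a'\circ s).$$
Define $\bar H:FV\to V$ by $\bar H(v)=H(F\rho\,v,v)$. Then
$$\bar H\circ Fa=a\circ s,\qquad \bar H\circ Fa'=a'\circ s .$$
Uniqueness in $\mathcal C$ gives $a\circ\mathrm{fold}\,s=a'\circ\mathrm{fold}\,s$. So the homomorphism $I(\mathrm{fold}\,s)$ factors through the subalgebra $P$ of $(IX,Is)$. Composing with the cover gives a homomorphism $I(\mu F)\to Y$.

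*Uniqueness.* The equalizer of two homomorphisms out of $I(\mu F)$ is a subalgebra $S$. By existence, there is a homomorphism $I(\mu F)\to S$. Its composite with the inclusion is an algebra endomorphism of $I(\mu F)$. This is the identity, because $I$ is full and faithful. Hence $S$ is all of $I(\mu F)$. ∎

**Proposition 6.3.** *$\mathcal E$ is a dependent model of level $i$.*

*Proof.* By Lemma 6.2, $IN$ is a natural numbers object, and for $i\ge1$ the object $IO$ is an initial algebra of $1+(-)^N$. It remains to construct W-types when $i=2$.

Let $(B(a))_{a:A}$ be a family in $\mathcal E$. Choose a cover $\alpha:\{A_0\mid e\}\to A$. Cover the pulled-back family by an object of $\mathbf{Eq}(\mathcal C)$, presented as in (2). For each $a:A_0$ satisfying $e$, this gives a cover
$$\beta_a:\{b:B_0\mid d(a,b)\}\to B(\alpha a).$$
Let $T=\mu\gamma.\,1+A_0\times(B_0\to\gamma)$ in $\mathcal C$, with constructors $\mathrm{leaf}$ and $\mathrm{node}$. By Lemma 6.2, it supports induction in $\mathcal E$. Let $M$ be the terminal coalgebra of the polynomial functor of $B$, which exists by (F2).

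Call a pair $(t,u)\in T\times M$ *matched* if $t=\mathrm{node}(a,g)$, the equation $e(a)$ holds, and the root of $u$ is $\alpha a$. Its *successors* are then the pairs consisting of $g\,b$ and the subtree of $u$ at $\beta_a b$, for $b$ satisfying $d(a,b)$. Write $t\Vdash u$ if all pairs reachable from $(t,u)$ in finitely many successor steps are matched. This relation is definable using lists. It holds exactly when $(t,u)$ is matched and it holds for all successors.

Put $W=\{u:M\mid\exists t.\ t\Vdash u\}$, and regard $M$ as an algebra by inverting its structure map.

- $W$ is contained in every subalgebra of $M$. This follows by induction on $t$, since each $\beta_a$ is a cover.
- $W$ is a subalgebra. Suppose that all immediate subtrees of $u$ lie in $W$, and write its root as $\alpha a$. Lemma 6.1 gives $g:B_0\to T$ such that, whenever $d(a,b)$ holds, $g\,b$ is related by $\Vdash$ to the subtree at $\beta_ab$. Then $\mathrm{node}(a,g)\Vdash u$.

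So $W$ has no proper subalgebra. Its structure map is monic, and the image of that map is a subalgebra, so the map is invertible. By (F2), $W$ is the required W-type. ∎

### 6.3 Terminal coalgebras

**Lemma 6.4.** *Let $i\geq1$, and let $F$ and $\Phi$ be admissible endofunctors of $\mathcal C$ and $\mathcal E$ with $\Phi I\cong IF$. Then the canonical homomorphism $k:I(\nu F)\to\nu\Phi$ is invertible.*

*Proof.* Put $X=N\to\mu(1+F)$, which is pointed. By Lemma 6.2, $IX\cong(\mu(1+\Phi))^N$. By Proposition 3.2, $\nu\Phi$ is an equalizer of two endomorphisms of $IX$. Since $I$ is full, $\nu\Phi$ has the form $\{X\mid e\}$. Let $j$ be its inclusion in $IX$, and consider
$$\Phi j\circ\mathrm{out}:\{X\mid e\}\to\Phi IX\cong I(FX).$$

If $FX$ is initial, then so is $\nu\Phi$, and $k$ is invertible by strictness. Otherwise this map is represented by some $c:X\to FX$ in $\mathcal C$. This says that $j$ is a homomorphism into the coalgebra $(IX,Ic)$. Hence
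$$u=I(\mathrm{unfold}\,c)\circ j:\nu\Phi\to I(\nu F)$$
is a homomorphism. We have $k\circ u=\mathrm{id}$ by terminality in $\mathcal E$. We have $u\circ k=\mathrm{id}$ by terminality in $\mathcal C$, since $I$ is full and faithful. ∎

**Theorem 6.5 (Embedding).** *For every Mal'cev model $\mathcal C$ of level $i$, the category $\mathcal E(\mathcal C)$ is a dependent model of level $i$, and $I:\mathcal C\to\mathcal E(\mathcal C)$ is a full and faithful morphism of simple models.*

*Proof.* Only the preservation of nested fixed points remains. For an admissible $F$, let $F_{\mathcal E}$ be given by the same type expression, with each constant replaced by its image under $I$. We obtain $F_{\mathcal E}\circ I^n\cong I\circ F$ by induction on the expression. The fixed-point steps are Lemmas 6.2 and 6.4, where the functors preserve equalizers by Proposition 3.2. Naturality in the parameters follows from uniqueness. ∎

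## 7. Conservativity, by sconing

Assume that $\mathcal C$ is small, and write $\mathcal M=\mathbf{ML}(\mathcal C)$.

Send $\{X\mid a\doteq a'\}$ to the equalizer of $Ja$ and $Ja'$ in $\mathcal M$. A certificate yields an inclusion between such equalizers, so this defines a functor $\mathbf{Eq}(\mathcal C)\to\mathcal M$. It preserves finite limits. By (F1), it extends to an exact functor $\mathrm{Sol}:\mathcal E\to\mathcal M$, and $\mathrm{Sol}\circ I\cong J$.

Let
$$K:\mathcal M\times\mathcal E\to\mathcal M,\qquad K(X,Y)=X\times\mathrm{Sol}\,Y,$$
and put $\mathcal G=\mathcal M\downarrow K$. Define $\Delta:\mathcal C\to\mathcal G$ by sending $A$ to the diagonal
$$JA\to JA\times JA\cong K(JA,IA).$$

**Lemma 7.1.** *$\mathcal G$ is a dependent model of level $i$, and its projection to $\mathcal M\times\mathcal E$ is a morphism of dependent models. The functor $\Delta$ is a morphism of simple models.*

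*Proof.* Let $\mathcal G_0$ be the category of parallel pairs $P\rightrightarrows JA$, with $P\in\mathcal M$ and $A\in\mathcal C$. A morphism is a pair of maps, $P\to P'$ in $\mathcal M$ and $f:A\to A'$ in $\mathcal C$, making both squares commute. There is a faithful functor $U:\mathcal G_0\to\mathcal G$. Its image consists of the objects with base $(JA,IA)$ and the morphisms with base $(Jf,If)$. The functor $\Delta$ factors through $U$ by way of the pairs $(\mathrm{id},\mathrm{id})$.

*Bicartesian closed structure.* Finite products and sums are componentwise. For the exponential of $P\rightrightarrows JA$ by $\Delta B$, the right-hand map in (F3) is the isomorphism
$$J(B\to A)\times J(B\to A)\cong(JA\times JA)^{JB}.$$
That exponential is therefore
$$P^{JB}\rightrightarrows J(B\to A). \tag{5}$$
In particular, $\Delta$ is bicartesian closed.

*Dependent structure.* At level 2 this is (F3). At the other levels, $\Delta N$ is a natural numbers object: iterate on the top and on the base, and use uniqueness in $\mathcal M$ to see that the results are compatible.

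At level 1, $\Delta O$ is a fixed point of $1+(-)^{\Delta N}$. Any subalgebra has the full base, since $JO$ and $IO$ are initial algebras. By (5), its top is then a subalgebra of $JO$, so the top is full as well. Thus $\Delta O$ is initial by (F2). The projection preserves $\Delta N$ and $\Delta O$.

*Fixed points.* For an admissible $F$ on $\mathcal C$, let $F_{\mathcal M}$ and $F_{\mathcal G}$ be given by the same expression, with constants replaced by their images under $J$ and $\Delta$. Define $\hat F$ on $\mathcal G_0^n$ by
$$\hat F(P\rightrightarrows JA)=\big(F_{\mathcal M}P\rightrightarrows F_{\mathcal M}JA\cong JFA\big).$$
We show by induction on the expression that $F_{\mathcal G}U^n\cong U\hat F$, over the canonical isomorphisms of bases. Variables and constants are immediate, and sums, products and exponents were treated above.

For a least fixed point, fix the parameters in $\mathcal G_0$. The projection preserves the initial $F_{\mathcal G}$-algebra, by Proposition 3.2. We may therefore take this algebra to have base $(J\mu F,I\mu F)$, with structure map $(J\,\mathrm{in},I\,\mathrm{in})$ on the base. It then comes from an $\hat F$-algebra in $\mathcal G_0$. Its unique homomorphism to the image of any other $\hat F$-algebra has a base of the form $(J\,\mathrm{fold}\,s,\ I\,\mathrm{fold}\,s)$. Hence it is initial in $\mathcal G_0$.

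The componentwise algebra $\widehat{\mu F}$ is also initial in $\mathcal G_0$. Indeed, the two components of a homomorphism must be folds, and both squares commute by initiality of the top. So the two algebras are canonically isomorphic.

The argument for a greatest fixed point is dual. There the squares commute by terminality of $J\nu F$ in $\mathcal M$.

Applying the result to the pairs $(\mathrm{id},\mathrm{id})$ shows that $\Delta$ preserves the fixed points. ∎

**Theorem 7.2 (Conservativity).** *For every small Mal'cev model $\mathcal C$ of level $0$, $1$ or $2$, the functor $J:\mathcal C\to\mathbf{ML}(\mathcal C)$ is full and faithful.*

*Proof.* By Theorem 6.5 and the universal property of $\mathcal M$, the faithful functor $I$ factors through $J$ up to isomorphism. So $J$ is faithful.

By Lemma 7.1, there is a morphism of dependent models $D:\mathcal M\to\mathcal G$ with $DJ\cong\Delta$. Let $\pi:\mathcal G\to\mathcal M$ take the first component of the base. By the universal property, the isomorphism $\pi DJ\cong\pi\Delta=J$ extends to an isomorphism $\pi D\cong\mathrm{id}_{\mathcal M}$.

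Take $t:JA\to JB$. Transporting $Dt$ gives a morphism $\Delta A\to\Delta B$ with some top $t_0$ and with base $(t,g)$, where $g:IA\to IB$. Since $I$ is full, $g=If$ for some $f:A\to B$. Commutation with the diagonals says that $\langle t_0,t_0\rangle=\langle t,Jf\rangle$. Hence $t=Jf$. ∎

Combining this with Theorem 4.3 gives the syntactic form.

**Corollary 7.3.** *Suppose that, in $\mathbf{Syn}_i(\Sigma)$, every ground type is pointed and has a Mal'cev operation, and $\mathsf{tt}\neq\mathsf{ff}$. Let $\sigma$ and $\tau$ be closed types of level $i$.*

1. *Two programs $\sigma\to\tau$ are equal in the dependent type theory of level $i$ over $\Sigma$ if and only if they are equal by $\beta\eta$ and the equations of $\Sigma$.*
2. *Every closed term of type $\sigma\to\tau$ in that type theory is provably equal to a simply typed program.*

## 8. Applications

### 8.1 Gödel's $T$ and extensional arithmetic

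Let $\mathbf T$ be the free cartesian closed category with a natural numbers object. It is Gödel's $T$ with products, modulo $\beta\eta$ and uniqueness of iteration. We write $\mathrm{E\text{-}HA}^\omega$ and $\mathrm{E\text{-}PA}^\omega$ for intuitionistic and classical extensional arithmetic in all finite types, and $\mathrm{AC}$ for choice at all finite types (Troelstra 1973).

**Corollary 8.1.** *The canonical functor from $\mathbf T$ to the free $\Pi$-pretopos with a natural numbers object is full and faithful. Moreover, an equation between terms of $T$, with free variables of arbitrary types, holds in $\mathbf T$ whenever it is provable in $\mathrm{E\text{-}HA}^\omega+\mathrm{AC}$ or in $\mathrm{E\text{-}PA}^\omega$.*

*Proof.* Split the idempotents of $\mathbf T$. The result is cartesian closed, has the same natural numbers object, and has only pointed objects.

It also has binary sums. Zero and successor exhibit $N$ as $1+N$, so $2=1+1$ exists as a retract of $N$. Any $A$ and $B$ are retracts of $D=A\times B$, so $A+B$ exists as a retract of $D+D\cong2\times D$.

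Adjoin a strict initial object, and call the result $\mathcal C$. This is a simple model of level 0 containing $\mathbf T$ as a full subcategory. The object $N$ has a Mal'cev operation by §4, and such operations pass to products, function types and retracts. The interpretation in sets shows that $\mathsf{tt}\ne\mathsf{ff}$. So $\mathcal C$ is a Mal'cev model.

A structure-preserving functor from $\mathbf T$ to a dependent model extends, essentially uniquely, to a morphism on $\mathcal C$. This is because the sums above were built from $N$, products and retracts. Hence $\mathbf{ML}(\mathcal C)$ is the free $\Pi$-pretopos with a natural numbers object, and Theorem 7.2 gives the first claim.

The finite types of $\mathcal E(\mathcal C)$ satisfy $\mathrm{E\text{-}HA}^\omega$, and they satisfy $\mathrm{AC}$ by Lemma 6.1. Faithfulness of $I$ gives the intuitionistic part of the second claim. The classical part follows by negative translation, since an equation at a finite type is a conjunction of universally quantified decidable equations. ∎

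### 8.2 CHAD

Let $\Sigma$ have the ground types $\mathbf{real}^n$ and differentiable primitive operations, including zero, addition and subtraction. Let its equations be any true identities between expressions in the primitives, including
$$(x-y)+y=x,\qquad (y-y)+z=z .$$
Then $\mathbf{Syn}_1(\Sigma)$ is the source language of Lucatelli Nunes and Vákár (2023) modulo these identities.

They interpret that language in $\mathbf{Fam}(\mathbf{Set})$. Forward and reverse CHAD denote the structure-preserving functors to $\mathbf{Fam}(\mathbf{Vect})$ and $\mathbf{Fam}(\mathbf{Vect}^{op})$ that pair each primitive with its derivative and its transposed derivative, respectively. We call these the *CHAD functors*. Their correctness theorem says that a program between inductive data types is differentiable, and that the CHAD functors send it to its derivative and transposed derivative. Here inductive data types are those built from ground types by sums, products and $\mu$.

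By the chain rule, all three interpretations respect $\Sigma$. In particular $\mathsf{tt}\neq\mathsf{ff}$ in $\mathbf{Syn}_1(\Sigma)$.

**Corollary 8.2.** *For $\Sigma$ as above, let $\mathcal M=\mathbf{ML}(\mathbf{Syn}_1(\Sigma))$.*

1. *Source programs that are equal in $\mathcal M$ have equal images under both CHAD functors. This holds at all types, including coinductive and function types.*
2. *Every morphism $t$ of $\mathcal M$ between inductive data types has a differentiable denotation in $\mathbf{Fam}(\mathbf{Set})$. CHAD computes its derivative and transposed derivative from the unique $f$ with $Jf=t$.*
3. *The CHAD functors extend to morphisms of dependent models from $\mathcal M$ to $\mathcal E(\mathbf{Fam}(\mathbf{Vect}))$ and $\mathcal E(\mathbf{Fam}(\mathbf{Vect}^{op}))$.*

*Proof.* Part (1) is Corollary 7.3(1). For (2), $\mathbf{Fam}(\mathbf{Set})$ is a presheaf topos and hence a dependent model. So $t$ has the same denotation as $f$, and the correctness theorem applies.

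For (3), both categories of families are simple models of level 1, by the cited paper. By Theorem 6.5, it suffices to show that they are Mal'cev models. The booleans differ, the empty family is initial, and zero maps give a point of every other family. Define a Mal'cev operation on the component with indices $(j,k,l)$ as follows. Use $x-y+z$ if $j=k=l$, the third projection if $j=k\neq l$, and the first projection otherwise. ∎

**Remark 8.3.** The passage to $\mathcal E$ in (3) is needed, because neither category of families is locally cartesian closed. Among singleton families, addition $\mathbb R^2\to\mathbb R$ is the coequalizer of the two injections $\mathbb R\rightrightarrows\mathbb R^2$. Pulling back along $0\to\mathbb R$ gives $0\rightrightarrows\mathbb R\to0$, which is not a coequalizer. Finite-dimensional duality gives the same example for $\mathbf{Vect}^{op}$.

## 9. Related work

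Goodstein (1954) derived induction from uniqueness of recursion in primitive recursive arithmetic, by turning each equation into the vanishing of a difference. Lambek (1988) used Mal'cev operations to replace the uniqueness rule for natural numbers objects in cartesian closed categories by equations; see also Okada and Scott (1999). The idea of using Mal'cev operations in this setting is his. We extend them to nested inductive and coinductive types and use them to interpret quantifiers, implication and dependent types. Hermida and Jacobs (1998) derive induction from initiality in fibrations with comprehension, which is the structure that a simply typed language lacks.

Gödel's (1958) Dialectica interpretation reduces arithmetic in finite types to a quantifier-free calculus. Howard (1973) showed that it cannot interpret the extensionality axiom. Luckhardt (1973) eliminates that axiom by relativizing to hereditarily extensional objects, which leaves statements with variables of type level at most one unchanged. Corollary 8.1 has no restriction on the types of the variables. Martin-Löf's theory without universes or W-types is known to be conservative over Heyting arithmetic for arithmetical sentences (Beeson 1985). Our treatment of witnesses, and the principle in Lemma 6.1, follow modified realizability (see Troelstra 1973). The additional step is that an implication between equations also has a realizer, whose correctness is again an equation.

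The category $\mathbf{Eq}(\mathcal C)$ is a variant of the free completion of a category with products under equalizers (see Bunge and Carboni 1995). Adding subobjects and then quotients is the pattern of Joyal's construction of the initial arithmetic universe (Maietti 2010). Obtaining models of type theory from weak structure by exact completion goes back to Birkedal et al. (1998) and Carboni and Rosolini (2000), and to van den Berg (2005) for W-types. Proving fullness by gluing is due to Lafont (1988). Schaefer, He and New (2026) mechanize and generalize his argument for the extension of cartesian categories by function types.

The formula in Theorem 5.3 is modelled on the non-fibred exponentials of Lucatelli Nunes and Vákár (2023), who relate them to the interpretation of Diller and Nahm (1974). Moss and von Glehn (2018) construct Dialectica models of intensional type theory. Later work on CHAD treats its complexity (Smeding and Vákár 2024) and iteration (Lucatelli Nunes, Plotkin and Vákár 2025). Lucatelli Nunes, Simm and Vákár (2026) use idempotent completion to avoid dependent cotangent types for variants. That work concerns the target language of differentiation, while ours concerns the equational theory of its source.
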